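# Pathwise Uniqueness from Every Initial Condition for Stochastic Evolution Equations with Bounded Measurable Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $dX=(AX+B(t,X))\,dt+\sigma\,dW$ on a Hilbert space, where $W$ is a cylindrical Wiener process and $B$ is only bounded and measurable. In finite dimension, Veretennikov's theorem gives a unique strong solution from every starting point. In infinite dimension, Da Prato, Flandoli, Priola and Röckner (2013) proved this for almost every starting point and left the remaining points open. We remove the exceptional set. We also allow time-dependent drifts and generators that are not self-adjoint, and we show that the solution is Lipschitz in every $L^p(\Omega)$ with respect to its initial condition and to perturbations of the drift. The constants do not depend on the dimension. One step of the proof parallels a principle from certified machine unlearning: when updates are clipped, Gaussian noise absorbs displacements at a cost that involves neither the dimension nor the regularity of the update.

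## 1 Introduction

A differential equation with a discontinuous vector field may have many solutions or none, and adding noise can repair this. Zvonkin (1974) in dimension one, and Veretennikov (1980) on $\mathbb R^d$, proved that $dX=B(t,X)\,dt+dW$ has a unique strong solution for every bounded Borel $B$ and every starting point.

For stochastic partial differential equations, the corresponding equation is
$$dX_t=\big(AX_t+B(t,X_t)\big)\,dt+\sigma\,dW_t \tag{1}$$
on a Hilbert space $H$. The finite-dimensional proof uses $W^{2,q}$ estimates with $q$ larger than the dimension, so it does not carry over. Da Prato et al. (2013) used Sobolev spaces over the invariant Gaussian measure $\mu$ of the linear equation instead, and obtained strong well-posedness for $\mu$-almost every starting point. Their result does not exclude that two solutions from an exceptional point separate at time zero. As far as we know, the question of uniqueness from *every* starting point has remained open.

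Our setting is motivated by the work of Koloskova et al. (2025) on machine unlearning. They study gradient descent with weight decay, clipped gradients and Gaussian noise, which is a discrete form of (1) with $A=-\lambda I$. Clipping replaces all regularity assumptions on the loss. The displacement between two runs is then spread over the noise of many steps, at a cost that is free of the dimension. That argument compares the laws of two runs. We show that a classical infinitesimal analogue also controls their paths.

The paper makes three contributions:

- **Well-posedness.** Equation (1) has a pathwise unique strong solution for every bounded Borel drift and every initial condition. Uniqueness extends to drifts that are bounded on balls.
- **Dimension-free stability.** In $L^p(\Omega)$, a drift bounded by $C$ obeys a Grönwall estimate with rate of order $C^2/\sigma^2$.
- **Pathwise forgetting.** If the linear part decays at rate $\lambda$ and $C^2/(\lambda\sigma^2)$ is small, then solutions driven by the same noise approach each other exponentially fast.

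### 1.1 Related Work

**Uniqueness in Hilbert spaces.** Uniqueness from every point is known for Hölder drifts (Da Prato and Flandoli, 2010; Anzeletti et al., 2025) and for Dini continuous drifts (Wang, 2016). For measurable drifts, the almost-everywhere theorem was extended to drifts bounded on balls (Da Prato et al., 2015) and to equations with an additional convex potential (Da Prato et al., 2016). Both extensions restrict the initial condition.

Results from every point for discontinuous drifts use extra structure. Gyöngy and Pardoux (1993) and Athreya et al. (2024) treat the scalar heat equation with a drift that acts pointwise in space. Wresch (2017) treats drifts whose coordinates decay very fast.

**Absorbing shifts by noise.** The analysis of Koloskova et al. (2025) adapts the shift-reduction lemma of Feldman et al. (2018) to clipped updates. Our Lemma A.1 is an infinitesimal version of that step. As a formula it is classical: it is the Bismut–Elworthy–Li formula for an Ornstein–Uhlenbeck process (Elworthy and Li, 1994).

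**Averaging and rough paths.** Davie (2007) bounded $\int \partial_i g(t,W_t)\,dt$ in terms of $\sup|g|$. The first-order bounds in our Lemma A.2 extend his estimate, and the passage to higher moments is a John–Nirenberg argument as in Lê (2022). On $\mathbb R^d$, Menoukeu-Pamen et al. (2013) and Mohammed et al. (2015) bound the derivative of the flow by expanding all iterated integrals in coordinates, with constants that depend on $d$.

We estimate only two iterated integrals. For the second, we separate conditional means from fluctuations as in stochastic sewing (Lê, 2020). The higher ones are handled by the mechanism of the extension theorem of Lyons (1998). Linearized equations were treated as rough equations by Dareiotis and Gerencsér (2024).

## 2 Problem Statement

Let $H$ be a separable real Hilbert space with norm $|\cdot|$, and fix $T,\sigma>0$. Let $A$ generate a strongly continuous semigroup $(S_t)$, and let $M\ge1$ satisfy $\|S_t\|\le M$ for $t\le T$. Throughout, we assume that
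$$\int_0^T t^{-\alpha}\|S_t\|_{\rm HS}^2\,dt<\infty\quad\text{for some }\alpha>0. \tag{2}$$

Let $W$ be a cylindrical Wiener process on a filtered space $(\Omega,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Under (2), the process
$$O_t=\int_0^tS_{t-r}\,dW_r$$
has a continuous $H$-valued version (Da Prato and Zabczyk, 2014, Chapter 5). None of our constants depends on the integral in (2).

Da Prato et al. (2013) assume that $A$ is self-adjoint and negative definite, and that $(-A)^{-1+\delta}$ has finite trace for some $\delta\in(0,1)$. This implies (2) with $\alpha=\delta$, and one may then take $M=1$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\mathbb E_s$ for $\mathbb E[\,\cdot\mid\mathcal F_s]$.

**Definition 2.1 (Solutions).** Let $B:[0,T]\times H\to H$ be Borel. A *solution* of (1) is a continuous adapted process $X$ such that, almost surely, $\int_0^T|B(r,X_r)|\,dr<\infty$ and
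$$X_t=S_tX_0+\int_0^tS_{t-r}B(r,X_r)\,dr+\sigma O_t\qquad(0\le t\le T).$$
It is *strong* if it is adapted to the completed filtration generated by $X_0$ and $W$. *Pathwise uniqueness* means that two solutions on the same filtered space, with the same $W$ and $X_0$, are indistinguishable.

**Definition 2.2 (Clipped processes).** A process $U$ is *$C$-clipped, with drift $\beta$,* if
$$U_t=S_tU_0+\int_0^tS_{t-r}\beta_r\,dr+\sigma O_t,$$
where $U_0$ is $\mathcal F_0$-measurable and $\beta$ is progressively measurable with $|\beta|\le C$.

**Baselines.** Two elementary bounds apply to solutions $X,X'$ driven by the same noise. If $B$ is $\ell$-Lipschitz, Grönwall's lemma gives
$$|X_t-X_t'|\le Me^{M\ell t}|X_0-X_0'|.$$
This bound degenerates along any approximation of a discontinuous drift. If instead $|B|\le C$, then
$$|X_t-X_t'-S_t(X_0-X_0')|\le 2MCt. \tag{3}$$
This bound needs no regularity, but its right side does not vanish when $X_0=X_0'$.

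A uniqueness proof must use more than boundedness. Tsirelson (1975) found a bounded drift, depending on the past of the path, for which there is no strong solution.

## 3 Construction

We obtain the solution as a limit of solutions with smooth drifts, all driven by the same noise. Two operations are involved.

**Drift clipping.** Let $\Pi_C$ be the projection of $H$ onto the closed ball of radius $C$. Call a map $b:[0,T]\times H\to H$ *regular* if it is Borel, twice continuously Fréchet differentiable in $x$, and $b,Db,D^2b$ are bounded.

Given $|B|\le C$, we approximate $B$ by Lipschitz maps, clip them with $\Pi_C$, and smooth them. This gives regular maps $b_n$ with $|b_n|\le C$. We then solve
$$X^n_t=S_tX_0+\int_0^tS_{t-r}b_n(r,X^n_r)\,dr+\sigma O_t \tag{4}$$
by Picard iteration. The derivatives of $b_n$ are uncontrolled, so convergence requires an estimate that depends on $b_n$ only through $C$.

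**Shift absorption.** A displacement $z$ at time $0$ becomes $S_tz$ at time $t$ under the linear dynamics. The same effect is produced by a perturbation of the noise that is spread evenly over $[0,t]$:
$$\int_0^tS_{t-r}\,\frac{S_rz}{t}\,dr=S_tz,\qquad \int_0^t\Big|\frac{S_rz}{t}\Big|^2dr\le\frac{M^2|z|^2}{t}. \tag{5}$$
Hence, inside an expectation, one derivative in the direction $S_tz$ can be removed at cost $M|z|/(\sigma\sqrt t)$. We apply this to products of the present drift with the expected future drift.

## 4 Theoretical Analysis

This section states the results and compares them with earlier ones. Complete proofs are in Appendix A.

### 4.1 Stability and Uniqueness Guarantees

The first theorem compares a solution with any clipped process that nearly solves the same equation.

**Theorem 4.1 (Stability).** *Let $1\le p<\infty$, $C>0$ and $\kappa=C\sqrt T/\sigma$. Let $B$ be Borel with $|B|\le C$, and let $X$ be a solution of (1). Let $U$ be a $C$-clipped process with drift $\beta$, and put $e_t=\beta_t-B(t,U_t)$. Then, for every stopping time $\tau\le T$,*
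$$\Big\|\sup_{t\le\tau}\big|U_t-X_t-S_t(U_0-X_0)\big|\Big\|_p\le Ke^{K\kappa^2}\Big(\kappa\,\|U_0-X_0\|_p+\int_0^T\|e_t\mathbf 1_{t<\tau}\|_p\,dt\Big), \tag{6}$$
*where $K$ depends only on $p$ and $M$.*

If $U$ is a second solution, then $e=0$, and (6) replaces the additive error in (3) by a multiple of the initial distance. If $U$ solves the equation with another drift $B'$ bounded by $C$, then $e_t=(B'-B)(t,U_t)$, and (6) gives stability in the drift.

For the proof, we expand the derivative of the flow of a regular drift $b$ in iterated integrals of $Db$. With $\sigma=1$, the first integral over an interval of length $h$ has size $C\sqrt h$. This exponent is critical: bounding the second integral through the first loses the same amount at each dyadic scale.

The main step, Lemma A.2, is that the *mean* of the second integral is nevertheless $O(C^2h)$. After an application of (5), the only second derivative left is the Clark–Ocone integrand of the first integral, and the Itô isometry controls it in Hilbert–Schmidt norm. No sum over coordinates is estimated term by term.

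**Theorem 4.2 (Well-posedness).** *Let $B$ be bounded and Borel. For every $\mathcal F_0$-measurable $X_0$, and in particular for every deterministic $x\in H$, equation (1) has a strong solution starting at $X_0$, and pathwise uniqueness holds.*

Uniqueness is immediate from (6). For existence, (6) shows that a weak solution is the limit of the approximations (4), and hence is a function of the noise and the initial value.

Clipping extends uniqueness to unbounded drifts.

**Corollary 4.3 (Unbounded drift).** *Let $B$ be any Borel map. Let $X,X'$ be solutions with the same noise and the same initial value. If $t\mapsto B(t,X_t)$ and $t\mapsto B(t,X'_t)$ are almost surely bounded, then $X$ and $X'$ are indistinguishable. In particular, pathwise uniqueness holds from every initial condition when $B$ is bounded on bounded sets.*

The factor $\kappa$ in (6) also gives a long-time result.

**Corollary 4.4 (Pathwise forgetting).** *Suppose that $\|S_t\|\le Me^{-\lambda t}$ for all $t\ge0$, where $\lambda>0$, and that $B$ is Borel with $|B|\le C$ on $[0,\infty)\times H$. For each $1\le p<\infty$ there is $c=c(p,M)>0$ such that, if $C^2\le c\lambda\sigma^2$, any two solutions with the same noise satisfy*
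$$\|X_t-X_t'\|_p\le4M^2e^{-\lambda t/2}\,\|X_0-X_0'\|_p\qquad(t\ge0).$$

### 4.2 Theoretical Comparison

| Work | Setting | Drift | Starting points |
|---|---|---|---|
| Veretennikov (1980) | $\mathbb R^d$ | bounded Borel | all |
| Da Prato and Flandoli (2010) | self-adjoint $A$ | Hölder | all |
| Wang (2016) | self-adjoint $A$ | Dini continuous | all |
| Da Prato et al. (2013) | self-adjoint $A$ | bounded Borel | $\mu$-almost all |
| Da Prato et al. (2015) | self-adjoint $A$ | Borel, bounded on balls | $\mu$-almost all |
| **Theorem 4.2, Corollary 4.3** | any $A$ satisfying (2) | Borel, bounded on balls, time-dependent | **all** |

*Table 1: Pathwise uniqueness for (1).*

**Measurable drifts.** Theorem 4.2 and Corollary 4.3 remove the restriction on the initial condition from the uniqueness theorems of Da Prato et al. (2013, 2015). They need no invariant measure, spectral decomposition or analyticity of the semigroup.

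**Finite dimension.** For $H=\mathbb R^d$ and $A=0$, the Lipschitz constant in (6) is the same for all $d$. The estimates of Mohammed et al. (2015) give a constant that depends on $d$.

**Comparison of laws.** The bounds of Koloskova et al. (2025) concern the Rényi divergence between two runs, and hold in discrete time at any noise level. Corollary 4.4 concerns the distance between the runs themselves. It requires continuous time and enough noise.

## 5 Examples

**Heat equation with nonlocal drift.** Let $H=L^2(0,1)$ and let $A$ be the Dirichlet Laplacian. Then $\|S_t\|_{\rm HS}^2=O(t^{-1/2})$, so (2) holds. Theorem 4.2 applies to the heat equation with space-time white noise and drift $\Pi_C(G(t,x))$, for any Borel map $G$ of the whole profile $x$. It also applies to systems of such equations. By Corollary 4.3, uniqueness persists among solutions bounded in space and time if a polynomial reaction term is added.

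**The exponential factor is needed.** Let $H=\mathbb R$, $A=0$, $\sigma=1$ and $B(x)=\sin x$, so that $\kappa^2=T$. The derivative of $X_T$ with respect to the starting point, at $0$, is $\exp\int_0^T\cos X_t\,dt$.

Brownian motion stays in $[-1,1]$ up to time $T$ with probability at least $e^{-\pi^2T/8}$. By Girsanov's theorem and Cauchy–Schwarz, $X$ does so with probability at least $e^{-(1+\pi^2/4)T}\ge e^{-7T/2}$. On that event the derivative is at least $e^{T/2}$. Its $L^p$ norm is therefore at least $e^{\kappa^2/4}$ when $p\ge14$. By Fatou's lemma, the order $\kappa^2$ of the exponent in (6) is optimal for these $p$.

## 6 Conclusion and Future Work

Veretennikov's theorem holds for equation (1) on a Hilbert space with no exceptional starting points, together with a dimension-free Lipschitz estimate. The drift enters the estimate only through its supremum norm.

The argument has limits. It uses additive noise of equal strength in every direction, so it does not cover trace-class or multiplicative noise. It compares adapted solutions, so it does not give path-by-path uniqueness in the sense of Davie (2007). We also do not treat the critical class of drifts with $\int_0^T\sup_x|B(t,x)|^2dt<\infty$.

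## Appendix A. Proofs

Dividing all processes by $\sigma$ replaces $B(t,x)$ by $B(t,\sigma x)/\sigma$ and $C$ by $C/\sigma$. We therefore assume $\sigma=1$. The letter $K$ denotes constants that depend only on $p$ and $M$ and may change from line to line.

### A.1 Theorem 4.1: Stability

**Preliminaries.** For $s\le t$ and $x\in H$, put
$$O_{s,t}=O_t-S_{t-s}O_s,\qquad Y^{s,x}_t=S_{t-s}x+O_{s,t}.$$
The process $(O_{s,s+r})_{r}$ is independent of $\mathcal F_s$ and has the law of $(O_r)_r$. We use three classical results.

1. *Girsanov's theorem* (Da Prato and Zabczyk, 2014, Chapter 10). Let $\beta$ be bounded and progressively measurable, and let
$$Z=\exp\Big(-\int_0^T\langle\beta_r,dW_r\rangle-\frac12\int_0^T|\beta_r|^2dr\Big).$$
Then $\mathbb Q=Z\,\mathbb P$ is a probability measure under which $\widetilde W=W+\int_0^\cdot\beta_r\,dr$ is a cylindrical $(\mathcal F_t)$-Wiener process. Its stochastic convolution is $\widetilde O_t=O_t+\int_0^tS_{t-r}\beta_r\,dr$.

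2. *The Clark–Ocone formula* (see Maas and van Neerven, 2008, for cylindrical noise). A real functional $\Theta\in\mathbb D^{1,2}$ of $W$ satisfies $\Theta=\mathbb E\Theta+\int_0^T\langle\mathbb E_r\mathcal D_r\Theta,dW_r\rangle$. For $\psi\in C_b^1(H)$, the chain rule gives $\langle\mathcal D_r\psi(O_t),y\rangle=\mathbf 1_{r<t}\,D\psi(O_t)S_{t-r}y$.

3. *Burkholder's inequalities.* For $p\ge2$ there is $c_p$, independent of $H$, such that $H$-valued martingale differences $d_i$ and progressively measurable integrands $\Gamma$ satisfy
$$\Big\|\sum_id_i\Big\|_p\le c_p\Big(\sum_i\|d_i\|_p^2\Big)^{1/2},\qquad\Big\|\int\Gamma_r\,dW_r\Big\|_p\le c_p\Big\|\Big(\int\|\Gamma_r\|_{\rm HS}^2\,dr\Big)^{1/2}\Big\|_p.$$

**Lemma A.1 (Shift absorption).** *Let $0<t\le T$ and $z\in H$, and put $\xi_t=\frac1t\int_0^t\langle S_rz,dW_r\rangle$. Then $\mathbb E|\xi_t|\le M|z|/\sqrt t$. If $\phi$ is a real- or $H$-valued $C^1$ map on $H$, bounded together with its derivative, then*
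$$\mathbb E\big[D\phi(O_t)S_tz\big]=\mathbb E\big[\phi(O_t)\,\xi_t\big].$$

*Proof.* The first claim follows from (5) and the Itô isometry. Next, apply Girsanov's theorem with $\beta_r=-\varepsilon t^{-1}S_rz\,\mathbf 1_{r\le t}$. By (5), $\widetilde O_t=O_t-\varepsilon S_tz$. Therefore
$$\mathbb E\,\phi(O_t+\varepsilon S_tz)=\mathbb E\Big[\phi(O_t)\exp\big(\varepsilon\xi_t-\tfrac{\varepsilon^2}2\mathbb E\xi_t^2\big)\Big].$$
Differentiate at $\varepsilon=0$. ∎

**Lemma A.2 (Two iterated integrals).** *Let $0<h\le T$ and $z\in H$. Let $f,g$ be regular on $[0,h]\times H$, with $|f|\le F$ and $|g|\le G$. Define*
$$I_1=\int_0^hDg(t,O_t)S_tz\,dt,\qquad I_2=\int_0^h\!\!\int_0^tDg(t,O_t)\,S_{t-r}\,Df(r,O_r)\,S_rz\,dr\,dt.$$
*Then:*

*(a) $\|I_1\|_2\le4M^2G\sqrt h\,|z|$.*

*(b) $|\mathbb EI_2|\le8M^2FG\,h\,|z|$.*

*(c) $\|I_1\|_p\le KG\sqrt h\,|z|$ for every $2\le p<\infty$.*

*Proof.* Put
$$u(r,x)=\int_r^h\mathbb E\,g(t,S_{t-r}x+O_{r,t})\,dt.$$
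By dominated convergence, $u$ is regular and can be differentiated under the integral. For every bounded $\mathcal F_r$-measurable $y$, independence gives
$$\mathbb E_r\int_r^hDg(t,O_t)S_{t-r}y\,dt=Du(r,O_r)\,y. \tag{7}$$
Lemma A.1, applied at time $t-r$ to $g(t,S_{t-r}x+\cdot)$, gives
$$\|Du(r,x)\|\le\int_r^h\frac{MG}{\sqrt{t-r}}\,dt=2MG\sqrt{h-r}. \tag{8}$$

Define a random operator $\Gamma_r$ by
$$\Gamma_ry=D^2u(r,O_r)[S_rz,y]=\mathbb E_r\int_r^hD^2g(t,O_t)[S_tz,S_{t-r}y]\,dt.$$
Let $(v_j)$ be an orthonormal basis of $H$. The Clark–Ocone integrand of $\langle I_1,v_j\rangle$ is $\Gamma_r^*v_j$. Summing the Itô isometries over $j$, we get
$$\mathbb E\int_0^h\|\Gamma_r\|_{\rm HS}^2\,dr\le\|I_1\|_2^2,\qquad I_1=\mathbb EI_1+\int_0^h\Gamma_r\,dW_r. \tag{9}$$
Here $\|I_1\|_2<\infty$ because $Dg$ is bounded. By Cauchy–Schwarz,
$$\mathbb E\int_0^h\|\Gamma_r\|\,dr\le\sqrt h\,\|I_1\|_2. \tag{10}$$

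*(a)* Expanding the square and using (7) with $y=S_rz$ gives
$$\|I_1\|_2^2=2\int_0^h\mathbb E\big\langle Dg(r,O_r)S_rz,\;Du(r,O_r)S_rz\big\rangle\,dr.$$
Apply Lemma A.1 at time $r$ to $\phi_r(x)=\langle g(r,x),Du(r,x)S_rz\rangle$. By the product rule,
$$\|I_1\|_2^2=2\int_0^h\mathbb E[\phi_r(O_r)\xi_r]\,dr-2\int_0^h\mathbb E\langle g(r,O_r),\Gamma_rS_rz\rangle\,dr.$$
By (8), $|\phi_r|\le2M^2G^2\sqrt{h-r}\,|z|$. Using $\int_0^h\sqrt{(h-r)/r}\,dr=\pi h/2$ and (10), we obtain
$$\|I_1\|_2^2\le2\pi M^3G^2h|z|^2+2MG\sqrt h\,|z|\,\|I_1\|_2.$$
With $a=M^2G\sqrt h\,|z|$, the right side is at most $2\pi a^2+2a\|I_1\|_2$. Hence $\|I_1\|_2\le(1+\sqrt{1+2\pi})\,a\le4a$.

*(b)* Fubini's theorem and (7), with $y=Df(r,O_r)S_rz$, give
$$\mathbb EI_2=\int_0^h\mathbb E\big[Du(r,O_r)\,Df(r,O_r)S_rz\big]\,dr.$$
Apply Lemma A.1 to $\psi_r(x)=Du(r,x)f(r,x)$. Since $D^2u$ is symmetric,
$$D\psi_r(O_r)S_rz=\Gamma_rf(r,O_r)+Du(r,O_r)\,Df(r,O_r)S_rz.$$
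It follows that
$$\mathbb EI_2=\int_0^h\mathbb E[\psi_r(O_r)\xi_r]\,dr-\int_0^h\mathbb E[\Gamma_rf(r,O_r)]\,dr.$$
By (8), the first term has norm at most $\pi M^2FGh|z|$. By (10) and (a), the second has norm at most $4M^2FGh|z|$.

*(c)* Fix $s<h$ and condition on $\mathcal F_s$. Apply (a) to the map $(r,x)\mapsto g(s+r,S_rO_s+x)$ and the vector $S_sz$. With $\bar a=4M^3G\sqrt h\,|z|$, this and (9) give
$$\mathbb E_s\int_s^h\|\Gamma_r\|_{\rm HS}^2\,dr=\mathbb E_s|I_1-\mathbb E_sI_1|^2\le\mathbb E_s\Big|\int_s^hDg(t,O_t)S_tz\,dt\Big|^2\le\bar a^2.$$
Write the $k$-th power of $\int_0^h\|\Gamma_r\|_{\rm HS}^2dr$ as $k!$ times an integral over $r_1<\dots<r_k$. Integrating out $r_k,\dots,r_1$ in turn with the last bound yields
$$\mathbb E\Big(\int_0^h\|\Gamma_r\|^2_{\rm HS}\,dr\Big)^k\le k!\,\bar a^{2k}.$$
The claim follows from (9), Burkholder's inequality and $|\mathbb EI_1|\le\bar a$. ∎

**The linearized equation.** In Lemmas A.3–A.5, $b$ is a fixed regular map with $|b|\le C$, and $\ell=\sup\|Db\|$. For a continuous path $y$, define operators $J^k_{s,t}=J^k_{s,t}[y]$ by
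$$J^0_{s,t}=S_{t-s},\qquad J^{k+1}_{s,t}z=\int_s^tS_{t-r}\,Db(r,y_r)\,J^k_{s,r}z\,dr.$$
They depend only on the restriction of $y$ to $[s,t]$, and $J^k_{s,t}[y]z$ is continuous in $(y,z)$. By induction,
$$\|J^k_{s,t}\|\le M\,\frac{(M\ell(t-s))^k}{k!}. \tag{11}$$
Thus $J_{s,t}=\sum_kJ^k_{s,t}$ converges, and it solves
$$J_{s,t}z=S_{t-s}z+\int_s^tS_{t-r}\,Db(r,y_r)\,J_{s,r}z\,dr. \tag{12}$$
Splitting the ordered time integrals at $r\in[s,t]$ gives
$$J^k_{s,t}=\sum_{i+j=k}J^i_{r,t}J^j_{s,r},\qquad J_{s,t}=J_{r,t}J_{s,r}. \tag{13}$$

To avoid accumulating powers of $M$, we use the norms $|z|_t=\sup_{0\le r\le T-t}|S_rz|$. They satisfy
$$|z|\le|z|_t\le M|z|,\qquad|S_{t-s}z|_t\le|z|_s.$$
Fix $p\ge2$. For an operator-valued function $\Psi_{s,t}$ of the path on $[s,t]$, such as those above, put
$$[\![\Psi_{s,t}]\!]=\sup_{x\in H,\ |z|_s\le1}\Big\|\,\big|\Psi_{s,t}[Y^{s,x}]\,z\big|_t\Big\|_p.$$
This quantity satisfies the triangle inequality, and
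$$[\![J^0_{s,t}]\!]\le1,\qquad[\![\Psi'_{r,t}\Psi_{s,r}]\!]\le[\![\Psi'_{r,t}]\!]\,[\![\Psi_{s,r}]\!]. \tag{14}$$
To see the second bound, condition on $\mathcal F_r$. This fixes the vector $\Psi_{s,r}[Y^{s,x}]z$ and the point $x'=Y^{s,x}_r$. On $[r,t]$ the path equals $Y^{r,x'}$, whose noise is independent of $\mathcal F_r$.

**Lemma A.3 (The first two levels).** *There is $K_0=K_0(p,M)\ge1$ such that, with $\varepsilon(h)=K_0C\sqrt h$,*
$$[\![J^k_{s,t}]\!]\le\varepsilon(t-s)^k\qquad(k=1,2,\quad0\le s<t\le T).$$

*Proof.* Let $h=t-s$. Apply Lemma A.2 with $f(r,\cdot)=b(s+r,S_rx+\cdot)$ and $g(r,\cdot)=S_{h-r}f(r,\cdot)$, so that $F=C$ and $G=MC$. Then $I_k$ has the law of $J^k_{s,t}[Y^{s,x}]z$. Hence, for some $K_1=K_1(p,M)$,
$$[\![J^1_{s,t}]\!]\le K_1C\sqrt h,\qquad\big|\mathbb E\,J^2_{s,t}[Y^{s,x}]z\big|\le8M^3C^2h|z|. \tag{15}$$

Let $N=\sup_{s<t}[\![J^2_{s,t}]\!]/(t-s)$, which is finite by (11). Divide $[s,t]$ into $m$ equal intervals with endpoints $t_0<\dots<t_m$. By (13),
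$$J^2_{s,t}=\sum_iS_{t-t_i}J^2_{t_{i-1},t_i}S_{t_{i-1}-s}+\sum_{i<j}S_{t-t_j}J^1_{t_{j-1},t_j}S_{t_{j-1}-t_i}J^1_{t_{i-1},t_i}S_{t_{i-1}-s}.$$
By (14) and (15), the second sum contributes at most $mK_1^2C^2h$ to $[\![J^2_{s,t}]\!]$.

Fix $x$ and $z$ with $|z|_s\le1$. Let $\eta_i$ be the $i$-th term of the first sum, evaluated along $Y^{s,x}$ and applied to $z$. It is $\mathcal F_{t_i}$-measurable. By (14) and (15),
$$\|\eta_i\|_p\le\frac{Nh}m,\qquad|\mathbb E_{t_{i-1}}\eta_i|\le\frac{8M^4C^2h}m.$$
Burkholder's inequality for the differences $\eta_i-\mathbb E_{t_{i-1}}\eta_i$ gives
$$\Big\|\sum_i\eta_i\Big\|_p\le\frac{2c_pNh}{\sqrt m}+8M^4C^2h.$$
Passing to $|\cdot|_t$ costs a factor $M$. Dividing by $h$ and taking suprema, we get
$$N\le\frac{2c_pM}{\sqrt m}\,N+(8M^5+mK_1^2)\,C^2.$$
With $m=\lceil(4c_pM)^2\rceil$, the first term is at most $N/2$. Hence $N\le KC^2$. ∎

**Lemma A.4 (The full propagator).** *For $0\le s<t\le T$,*
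$$[\![J_{s,t}-J^0_{s,t}]\!]\le KC\sqrt{t-s}\;e^{KC^2(t-s)},\qquad[\![J_{s,t}]\!]\le Ke^{KC^2(t-s)}.$$

*Proof.* Write $P=J^0+J^1+J^2$ and $R=J-P$. We claim that
$$[\![R_{s,t}]\!]\le4\,\varepsilon(t-s)^3\qquad\text{whenever }\varepsilon(t-s)\le\tfrac1{10}. \tag{16}$$
By (11), $[\![R_{s,t}]\!]=O((t-s)^3)$ uniformly in $s$, with a constant that depends on $b$. So (16) holds on all sufficiently short intervals. It remains to pass from the two halves of an interval to the whole interval.

Let $r$ be the midpoint of $[s,t]$, and let $\varepsilon=\varepsilon(r-s)\le1/10$. By (13),
$$R_{s,t}=J^1_{r,t}J^2_{s,r}+J^2_{r,t}J^1_{s,r}+J^2_{r,t}J^2_{s,r}+R_{r,t}P_{s,r}+P_{r,t}R_{s,r}+R_{r,t}R_{s,r}.$$
If (16) holds on both halves, then (14) and Lemma A.3 give
$$[\![R_{s,t}]\!]\le2\varepsilon^3+\varepsilon^4+8\varepsilon^3(1+\varepsilon+\varepsilon^2)+16\varepsilon^6\le11\varepsilon^3\le4(\sqrt2\,\varepsilon)^3.$$
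Since $\varepsilon(t-s)=\sqrt2\,\varepsilon$, this proves (16).

If $\varepsilon(t-s)\le1/10$, it follows that $[\![J_{s,t}-J^0_{s,t}]\!]\le2\varepsilon(t-s)$ and $[\![J_{s,t}]\!]\le6/5$.

Otherwise, divide $[s,t]$ into $n=\lceil100\,\varepsilon(t-s)^2\rceil$ equal parts. By (13) and (14),
$$[\![J_{s,t}]\!]\le(6/5)^n\le Ke^{KC^2(t-s)}.$$
The bound on $J-J^0$ follows in this case too, because $[\![J^0_{s,t}]\!]\le1$ and $1<10K_0C\sqrt{t-s}$. ∎

**Lemma A.5 (Propagation along a clipped process).** *Let $1\le p<\infty$ and $0\le s<T$. Let $U$ be $3C$-clipped, and let $\zeta$ be $H$-valued and $\mathcal F_s$-measurable. With $\kappa=C\sqrt T$,*
$$\Big\|\sup_{s\le t\le T}\big|J_{s,t}[U]\zeta-S_{t-s}\zeta\big|\Big\|_p\le K\kappa\,e^{K\kappa^2}\|\zeta\|_p.$$

*Proof.* First consider the path $Y^{s,x}$ and a deterministic vector $z$. Put $w_t=J_{s,t}[Y^{s,x}]z$ and
$$\Delta_{r,t}=w_t-S_{t-r}w_r=(J_{r,t}-J^0_{r,t})J_{s,r}z.$$
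Lemma A.4 and (14), used with the exponent $q=4p$, give
$$\|\Delta_{r,t}\|_q\le KC\sqrt{t-r}\,e^{K\kappa^2}|z|.$$

Let $\mathcal I_k$ be the family of the $2^k$ dyadic subintervals of $[s,T]$ of generation $k$. If $t$ is a dyadic point, then $[s,t]$ is a union of consecutive dyadic intervals $[r_{i-1},r_i]$, at most one from each generation. Moreover, $\Delta_{s,t}=\sum_iS_{t-r_i}\Delta_{r_{i-1},r_i}$. By continuity in $t$,
$$\sup_t|\Delta_{s,t}|\le M\sum_{k\ge0}\ \max_{[r,r']\in\mathcal I_k}|\Delta_{r,r'}|.$$
The $k$-th maximum has $L^q$ norm at most $2^{k/q-k/2}K\kappa e^{K\kappa^2}|z|$. Since $q\ge4$, the series converges, and
$$\Big\|\sup_t|\Delta_{s,t}|\Big\|_q\le L|z|,\qquad L=K\kappa e^{K\kappa^2}, \tag{17}$$
uniformly in $x$.

Now let $\beta$ be the drift of $U$, and apply Girsanov's theorem to $\beta\mathbf 1_{(s,T]}$. The measure $\mathbb Q=Z\,\mathbb P$ agrees with $\mathbb P$ on $\mathcal F_s$. Under $\mathbb Q$, given $\mathcal F_s$, the path $(U_t)_{t\ge s}$ has the law of $Y^{s,x}$ with $x=U_s$.

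The variable $Z^{-2}$ is the terminal value of the exponential $\mathbb Q$-martingale of $2\int_s^\cdot\langle\beta,d\widetilde W\rangle$, multiplied by $\exp\int_s^T|\beta_r|^2dr$. Hence $\mathbb E^{\mathbb Q}_sZ^{-2}\le e^{9\kappa^2}$.

Let $\Theta$ be the supremum in the statement. By Cauchy–Schwarz and (17),
$$\mathbb E_s\Theta^p=\mathbb E_s^{\mathbb Q}[Z^{-1}\Theta^p]\le e^{9\kappa^2/2}\big(\mathbb E_s^{\mathbb Q}\Theta^{2p}\big)^{1/2}\le e^{9\kappa^2/2}L^p|\zeta|^p.$$
Taking expectations proves the lemma. ∎

**Lemma A.6 (Clipped approximation).** *Let $\nu$ be a finite Borel measure on $[0,T]\times H$, let $1\le p<\infty$, and let $B$ be Borel with $|B|\le C$. There are regular maps $b_n$ with $|b_n|\le C$ and $b_n\to B$ in $L^p(\nu;H)$.*

*Proof.* Bounded Lipschitz maps are dense in $L^p(\nu;H)$, because $\nu$ is a finite Borel measure on a metric space and $H$ is separable. The map $\Pi_C$ is $1$-Lipschitz and fixes the values of $B$. It therefore suffices to approximate a Lipschitz map $\bar b$ with $|\bar b|\le C$.

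Let $\pi_n$ be finite-rank orthogonal projections converging strongly to the identity. Let $\zeta_n$ be a nondegenerate centered Gaussian vector in $\pi_nH$, with $\mathbb E|\zeta_n|\to0$. The maps
$$b_n(t,x)=\mathbb E\,\bar b(t,\pi_nx+\zeta_n)$$
are regular, are bounded by $C$, and converge pointwise to $\bar b$. Dominated convergence gives convergence in $L^p(\nu;H)$. ∎

**Main proof.** Let $X,U,\beta,e,\tau$ be as in Theorem 4.1, and put $V_0=U_0-X_0$. Fix a regular map $b$ with $|b|\le C$, and define
$$e^0_t=B(t,X_t)-b(t,X_t),\qquad e^1_t=\beta_t-b(t,U_t).$$
For $\theta\in[0,1]$, let $X^\theta$ be the unique continuous solution, for each $\omega$, of
$$X^\theta_t=S_t(X_0+\theta V_0)+\int_0^tS_{t-r}\big(b(r,X^\theta_r)+(1-\theta)e^0_r+\theta e^1_r\big)\,dr+O_t.$$
Picard iteration shows that $X^\theta$ is adapted, so it is a $3C$-clipped process. Since $b$ is Lipschitz, $X^0=X$ and $X^1=U$.

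Because $Db$ and $D^2b$ are bounded, the map $\theta\mapsto X^\theta\in C([0,T];H)$ is continuously differentiable for each $\omega$. Its derivative $V$ solves
$$V_t=S_tV_0+\int_0^tS_{t-r}\big(Db(r,X^\theta_r)V_r+e^1_r-e^0_r\big)\,dr.$$
By (12) and Fubini's theorem, the unique solution of this linear equation is
$$V_t=J_{0,t}[X^\theta]V_0+\int_0^tJ_{s,t}[X^\theta](e^1_s-e^0_s)\,ds.$$

Put $\zeta_s=(e^1_s-e^0_s)\mathbf 1_{s<\tau}$, which is $\mathcal F_s$-measurable. Integrating over $\theta$, we find for $t\le\tau$ that
$$U_t-X_t-S_tV_0=\int_0^1\Big((J_{0,t}[X^\theta]-S_t)V_0+\int_0^tJ_{s,t}[X^\theta]\zeta_s\,ds\Big)d\theta.$$
Minkowski's inequality, Lemma A.5 and $\|S_{t-s}\|\le M$ now give
$$\Big\|\sup_{t\le\tau}|U_t-X_t-S_tV_0|\Big\|_p\le Ke^{K\kappa^2}\Big(\kappa\|V_0\|_p+\int_0^T\|\zeta_s\|_p\,ds\Big). \tag{18}$$

Neither $K$ nor the left side of (18) depends on $b$. Moreover,
$$e^1_s-e^0_s=e_s+(B-b)(s,U_s)-(B-b)(s,X_s).$$
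Apply Lemma A.6 to the measure
$$\nu(ds,dx)=ds\,\big(\mathbb P(X_s\in dx)+\mathbb P(U_s\in dx)\big).$$
Along the resulting sequence $b=b_n$, the last two terms tend to zero in $L^p([0,T]\times\Omega;H)$. By Hölder's inequality, their contribution to the integral in (18) vanishes in the limit. This gives (6). ∎

### A.2 Theorem 4.2: Well-posedness

**Preliminaries.** For a regular map $b$ and a pair $(x,o)\in H\times C([0,T];H)$, the equation
$$y_t=S_tx+\int_0^tS_{t-r}b(r,y_r)\,dr+o_t \tag{19}$$
has a unique continuous solution $y=\Phi_b(x,o)$. The map $\Phi_b$ is continuous, and $y_t$ depends only on $x$ and $o|_{[0,t]}$.

**Main proof.** Choose $C>0$ with $|B|\le C$. If $X,X'$ are solutions with the same initial value, apply Theorem 4.1 with $U=X'$ and $\tau=T$. The right side of (6) is zero, which proves pathwise uniqueness.

For existence, let $Y_t=S_tX_0+O_t$, and apply Girsanov's theorem with $\beta_t=-B(t,Y_t)$. Under $\mathbb Q$, the process $Y$ solves (1) with noise $\widetilde W$. The law of $(X_0,\widetilde O)$ under $\mathbb Q$ equals the law of $(X_0,O)$ under $\mathbb P$. Indeed, $\mathbb Q=\mathbb P$ on $\mathcal F_0$, and in each case the noise is independent of $\mathcal F_0$.

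Take $b_n$ from Lemma A.6 with $p=1$ and $\nu(dt,dx)=dt\,\mathbb Q(Y_t\in dx)$. Apply Theorem 4.1 under $\mathbb Q$ to the drift $b_n$, its solution $\Phi_{b_n}(X_0,\widetilde O)$, and the clipped process $U=Y$. This gives
$$\mathbb E^{\mathbb Q}\sup_{t\le T}\big|Y_t-\Phi_{b_n}(X_0,\widetilde O)_t\big|\le Ke^{K\kappa^2}\int|B-b_n|\,d\nu\longrightarrow0.$$
Pass to a subsequence along which the convergence is almost sure.

Consider the set of pairs $(x,o)$ for which $\Phi_{b_n}(x,o)$ converges uniformly and the limit solves (19) with $B$ in place of $b$. This set is Borel. It has full measure for the law of $(X_0,\widetilde O)$ under $\mathbb Q$, and hence for the law of $(X_0,O)$ under $\mathbb P$. Therefore $X=\lim_n\Phi_{b_n}(X_0,O)$ is a solution on the original space. Each approximation is adapted to the completed filtration of $X_0$ and $W$, so $X$ is strong. ∎

### A.3 Corollaries 4.3 and 4.4

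**Proof of Corollary 4.3.** For an integer $C\ge1$, let $X^{(C)}$ be the solution with drift $\Pi_C\circ B$ and initial value $X_0$, given by Theorem 4.2. Define the stopping time
$$\tau_C=T\wedge\inf\Big\{t:\int_0^t\mathbf 1_{|B(r,X_r)|>C}\,dr>0\Big\}.$$
Let $U$ be the $C$-clipped process with $U_0=X_0$ and drift $\beta_t=\Pi_C(B(t,X_t))$. Then $U=X$ on $[0,\tau_C]$, so $\beta_t-\Pi_C(B(t,U_t))=0$ for $t<\tau_C$. Theorem 4.1 gives $X=X^{(C)}$ on $[0,\tau_C]$.

The same argument applies to $X'$, with a stopping time $\tau'_C$. By hypothesis, almost surely $\tau_C=\tau_C'=T$ for all large $C$. Hence $X=X'$. The last assertion of the corollary holds because continuous paths are bounded on $[0,T]$. ∎

**Proof of Corollary 4.4.** By the semigroup property, (2) holds on every finite horizon. Take $T=2\log(2M)/\lambda$, so that
$$e^{-\lambda T/2}=\frac1{2M},\qquad\|S_T\|\le\frac1{4M},\qquad\kappa^2\le2c\log(2M).$$
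Choose $c=c(p,M)$ so small that $K\kappa e^{K\kappa^2}\le1/(4M)$.

Apply Theorem 4.1 on $[nT,(n+1)T]$, with the shifted filtration and noise. It gives
$$\|X_{(n+1)T}-X'_{(n+1)T}\|_p\le e^{-\lambda T/2}\,\|X_{nT}-X'_{nT}\|_p.$$
It also gives $\|X_t-X'_t\|_p\le2M\|X_{nT}-X'_{nT}\|_p$ for every $t$ in that interval. For such $t$ we have $e^{-\lambda nT/2}\le2Me^{-\lambda t/2}$. Combining these bounds proves the corollary. ∎
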